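\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\CF}{\mathcal{C}}
\newcommand{\LV}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\slt}{\mathfrak{sl}_2}
\newcommand{\diff}{{\rm d}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\1}{\mathbf{1}}

\title[Obstructions to Explicit Solutions]{Obstructions to Explicit Solutions for Optimal Stopping of a Diffusion and its Maximum}
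\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask when a discounted optimal stopping problem for a diffusion and its running maximum, with or without an absorbing boundary, can be solved in closed form. A closed form may use finitely many quadratures, solutions of linear differential equations, compositions and implicit equations. We consider diffusions with rational drift and variance, and Liouvillian rewards whose running part depends only on the current state. We study nondegenerate arcs of the stopping boundary along which the reward depends on the maximum. If the fundamental solutions of the diffusion are not Liouvillian, such an arc has no closed form unless it is an algebraic curve along which the transfer matrix of the diffusion is algebraic. For Ornstein--Uhlenbeck, square-root and Bessel processes we exclude this exception and obtain a necessary and sufficient condition on the parameters. For example, an Ornstein--Uhlenbeck process has a closed-form arc, for some reward and absorbing boundary, exactly when the discount rate is an integer multiple of the rate of mean reversion. For geometric Brownian motion we prove, under the usual finiteness condition, that the exercise boundaries of perpetual lookback and $\pi$ options with a fixed positive strike have no closed form at any sufficiently large level of the maximum.
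\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; maximum process; diffusions; closed-form solutions; differential Galois theory.\\
Mathematics Subject Classification (2020): Primary: 60G40 Secondary: 12H05, 34M15, 60J60}

\section{Introduction}
Let $X$ be a one-dimensional diffusion and $S_t=s\vee\sup_{u\le t}X_u$ its running maximum. Following Egami and Oryu \cite{EO}, we consider
\begin{equation}\label{problem}
\bar V(x,s)=\sup_\tau\E^{x,s}\left[\int_0^{\tau\wedge\zeta}e^{-qt}f(X_t)\,\diff t+\1_{\{\tau<\zeta\}}e^{-q\tau}g(X_\tau,S_\tau)\right],
\end{equation}
where $\zeta=\inf\{t\ge0:S_t-X_t>b(S_t)\}$ is the time of absorption and $b\equiv\infty$ is allowed. For a reward that depends on $X$ alone, the problem without absorption is solved explicitly in terms of the two fundamental solutions $\varphi,\psi$ of the diffusion; see Dayanik and Karatzas \cite{DK}. The aim of \cite{EO,EO2} is a solution of the same kind for \eqref{problem}. In this paper we prove that, for large classes of diffusions and rewards, there is none.

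We give ``explicit'' a generous meaning. A closed form may contain nested integrals and solutions of linear differential equations of any order, evaluated at unknown arguments, and it may determine these unknowns by implicit equations. Thus $\varphi$, $\psi$, hypergeometric functions, Lambert's function and implied volatility all count as explicit. We assume that $q>0$, that the drift and variance are rational functions, and that $f$ and $g$ are Liouvillian near the boundary. The last condition covers formulas made of powers, exponentials, logarithms and quadratures. We look at \emph{regular free arcs} of the stopping boundary. These lie strictly above the absorbing boundary, the contact between value and reward along them is nondegenerate, and $g_s\ne0$ on them. Our results are as follows.
\begin{enumerate}
\item If $\varphi,\psi$ are not Liouvillian, then on a regular free arc neither the boundary nor $\bar V(s,s)$ has a closed form, whatever $f$, $g$ and $b$ may be. The only exceptions are certain algebraic curves, which are determined by the diffusion and $q$ alone (Theorem \ref{thm:general}). The statement is sharp (Proposition \ref{prop:converse}).
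\item For Ornstein--Uhlenbeck, square-root and Bessel processes the exception never occurs, and we find exactly the parameters for which some reward has a closed-form regular free arc (Theorem \ref{thm:classical}). For a Bessel process, for instance, the dimension must be an odd integer.
\item For geometric Brownian motion $\varphi,\psi$ are powers. Even so, with no absorption and $g=(x^\alpha s^\beta-K)^+$, where $\alpha\ge0$ and $\beta,K>0$, the boundary has no closed form for large $s$. This holds for all parameters that satisfy the usual finiteness condition (Theorem \ref{thm:lookback}).
\end{enumerate}

Here is the outline of the argument. Excursion theory and smooth fit give a first-order equation for the boundary. If one sufficiently transcendental solution of this equation has a closed form, then all solutions are related by a projective structure, and a certain linear equation has a rational solution. The boundary equation involves $\varphi,\psi$ at the two ends of an excursion. We show that their values at the two ends are algebraically independent enough to make a rational solution impossible.

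Explicit solutions of problems of type \eqref{problem} go back to the Russian option of Shepp and Shiryaev \cite{SS}, where scaling removes one variable. Peskir \cite{Peskir} characterized the boundary, for a class of problems without discounting, as an extremal solution of a differential equation. Pedersen \cite{Pedersen} and Guo and Shepp \cite{GS} treated discounted lookback problems, Guo and Zervos \cite{GZ} the $\pi$ options, and Rodosthenous and Zervos \cite{RZ,RZ2} watermark options and the limits of Peskir's principle. For a numerical approach see Alvarez and Matom\"aki \cite{AM}. We know of no earlier proof that the differential equations in this literature cannot be integrated. Our results also show that the pointwise formula of \cite[Proposition 3.2]{EO} cannot hold in its stated generality (Remark \ref{rem:EO}).

Our tools come from differential algebra. The link between integrability of a first-order equation and affine or projective structures is due to Singer \cite{Singer} and Casale \cite{Casale}. Proposition \ref{prop:criterion} is the version of it that we need, and we include a proof. The use of abstract differentials is the method of Ax \cite{Ax}, and Lemma \ref{lem:AS} is a variant of a special case of the Ax--Schanuel theorem of Bl\'azquez-Sanz, Casale, Freitag and Nagloo \cite{BCFN}. The expansion along an invariant line in Section \ref{sec:app} is in the spirit of Morales-Ruiz, Ramis and Sim\'o \cite{MRS}. Our contribution lies in the three theorems above, in particular in an obstruction that works for all Liouvillian rewards at once.

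Section \ref{sec:model} sets up the model and defines closed forms. Section \ref{sec:main} proves the general results. Section \ref{sec:app} treats lookback and $\pi$ options.

\section{Mathematical Model}\label{sec:model}
On an open interval $\II$, let $X$ satisfy
\[
\diff X_t=\mu(X_t)\,\diff t+\sigma(X_t)\,\diff B_t ,
\]
where $\mu$ and $\sigma^2$ are real rational functions without poles in $\II$, and $\sigma^2>0$ on $\II$. Any Markovian behavior at the endpoints is allowed. We fix $q>0$. The functions $g$ and $b:\II\to(0,\infty]$ are Borel, $f$ is continuous, $|f|$ has a finite $q$-potential, and $\bar V$ is assumed to be finite. The choice $\tau=\infty$ earns no terminal reward. With $\bar f(x)=\E^x\int_0^\infty e^{-qt}f(X_t)\,\diff t$ we write
\[
V=\bar V-\bar f,\qquad G=g-\bar f,\qquad v(s)=V(s,s).
\]

\subsection{Facts about the Fundamental Solutions}
Let $\A$ be the generator of $X$. Let $\varphi,\psi$ be positive solutions of $(\A-q)u=0$ such that $F=\psi/\varphi$ is strictly increasing. Put $m=\exp\int\mu/\sigma^2$. Then $y_1=m\varphi$ and $y_2=m\psi$ solve
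\begin{equation}\label{normal}
y''=ry,\qquad r=\frac{2q}{\sigma^2}+\Big(\frac{\mu}{\sigma^2}\Big)'+\Big(\frac{\mu}{\sigma^2}\Big)^2 .
\end{equation}
We scale them so that $Y=\begin{pmatrix}y_1&y_2\\y_1'&y_2'\end{pmatrix}$ has determinant one. We have $Y'=AY$ with $A=\begin{pmatrix}0&1\\r&0\end{pmatrix}$. The function $D(x,s)=y_1(x)y_2(s)-y_2(x)y_1(s)$ is positive for $x<s$, and the \emph{transfer matrix} is
\[
T(x,s)=Y(x)Y(s)^{-1}=\begin{pmatrix}D_s&-D\\D_{xs}&-D_x\end{pmatrix}.
\]
Put $\rho=-D_x/D$, $\kappa=-D_s/D$ and $\chi=-D^{-2}$. From \eqref{normal} and $\det T=1$ we get
\begin{equation}\label{rules}
\rho_x=\rho^2-r(x),\quad \kappa_s=\kappa^2-r(s),\quad \rho_s=\kappa_x=\chi,\quad \chi_x=2\rho\chi,\quad \chi_s=2\kappa\chi .
\end{equation}
The general theorem uses the following hypothesis.
\begin{itemize}
\item[(H)] No nonzero solution of \eqref{normal} has an algebraic logarithmic derivative.
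\end{itemize}
By Kovacic \cite{Kovacic}, (H) can be decided by an algorithm. It holds if and only if $\varphi,\psi$ are not Liouvillian in the classical sense, and if and only if the Galois group of \eqref{normal} is $SL_2(\C)$. In that case $\C(x,Y(x))$ has transcendence degree four over $\C$.

An \emph{exceptional curve} is an analytic function $h$ on a subinterval of $\II$, with $h(s)\in\II$ and $h(s)<s$, such that $h(s)$ and the entries of $T(h(s),s)$ are algebraic functions of $s$.

\subsection{Optimal Strategy and Free Boundary}
Let $J\subset\II$ be an open interval and $h:J\to\II$ a continuous function with $s-b(s)<h(s)<s$. Put $\tau_h=\inf\{t:X_t\le h(S_t)\}$ and $T_a=\inf\{t:X_t>a\}$. We call $h$ a \emph{free arc} if, for $s<s'$ in $J$ and $h(s)\le x\le s$,
\begin{equation}\label{arc}
V(x,s)=\E^{x,s}\Big[\1_{\{\tau_h<T_{s'}\}}e^{-q\tau_h}G(X_{\tau_h},S_{\tau_h})+\1_{\{T_{s'}<\tau_h\}}e^{-qT_{s'}}v(s')\Big].
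\end{equation}
By the strong Markov property, this is the case when the first entrance time of $\{V=G\}$ is optimal and $h(s)$ is the highest stopping point at level $s$.

Suppose that $f$ and $g$ are analytic near the graph of $h$, and define
\[
\Lambda=(mG)_{xx}-r\,mG=\frac{2m}{\sigma^2}\big((\A-q)g+f\big),\qquad \Gamma=mg_s,\qquad \Phi=(mG)_xD-mGD_x .
\]
Here $m$, $r$, $\sigma$ and $f$ are evaluated at $x$. Note that
\begin{equation}\label{closed}
\Lambda_s=\Gamma_{xx}-r(x)\Gamma,\qquad \Phi_x=\Lambda D .
\end{equation}
The arc is \emph{regular} if $\Lambda\ne0$ and $\Gamma\ne0$ along it. The first condition is nondegeneracy of the contact. The second says that the maximum matters.

\begin{lemma}\label{lem:ode}
On a regular free arc, $h$ is analytic, $m(s)v(s)=\Phi(h(s),s)$, and $x=h(s)$ solves
\begin{equation}\label{ode}
\Lambda\,x'+\Gamma\rho+\Gamma_x=0 .
\end{equation}
\end{lemma}
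\begin{proof}
By \eqref{arc}, $V(\cdot,s)$ agrees on $[h(s),s]$ with a function $u^s=c_1(s)\varphi+c_2(s)\psi$, and $u^s=G(\cdot,s)$ at $h(s)$. We have $G(\cdot,s)\le u^s$ on $[h(s),s]$. The inequality also holds at points $y$ slightly below $h(s)$. Otherwise one would gain, starting from $h(s)$, by waiting for the exit from $(y,s)$, stopping at $y$ and continuing nearly optimally from $s$. So $u^s$ is tangent to $G(\cdot,s)$ at $h(s)$. Now $\Phi(x,s)$ is the value at $s$ of the solution of \eqref{normal} that is tangent to $mG(\cdot,s)$ at $x$. Hence $m(s)v(s)=\Phi(h(s),s)$.

Put $\lambda=F'/(F-F\circ h)$. The excursion formula (Lehoczky \cite{Lehoczky}; see \cite[Section 3.1]{EO}) evaluates \eqref{arc} on the diagonal as
\begin{equation}\label{excursion}
\frac{v(s)}{\varphi(s)}=\int_s^{s'}e^{-\int_s^t\lambda}\,\lambda(t)\frac{G(h(t),t)}{\varphi(h(t))}\,\diff t+e^{-\int_s^{s'}\lambda}\,\frac{v(s')}{\varphi(s')} .
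\end{equation}
Thus $v$ is $C^1$ and $(v/\varphi)'=c_2F'$, which means $v'(s)=(u^s)'(s)$. Equivalently, $(mv)'(s)$ is the value of $(mG)_xD_s-mGD_{xs}$ at $(h(s),s)$. Since $\Phi_x\ne0$, the function $h$ is $C^1$. Differentiating $mv=\Phi(h,s)$ leaves $\Lambda Dh'+\Gamma_xD-\Gamma D_x=0$, which is \eqref{ode}. This equation is analytic, and so is $h$.
\end{proof}

Equation \eqref{ode} is unchanged if the factor $m$ is dropped from $\Lambda$, $\Gamma$ and $D$ together.

\subsection{Closed Forms}
Let $\CF$ be the smallest class of holomorphic germs, in any number of variables and at any points, with the following properties.
\begin{enumerate}
\item[(C1)] It contains the polynomials and is closed under composition and partial differentiation.
\item[(C2)] If $P(z,u)$ is in the class, and $P=0$, $P_u\ne0$ at the base point, then the implicit function $u(z)$ is in the class.
\item[(C3)] If $U$ is an invertible holomorphic matrix, $\diff U=(\sum_iA_i\,\diff z_i)U$, and the entries of the $A_i$ are in the class, then so are the entries of $U$.
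\end{enumerate}
A function \emph{has a closed form} at a point if its germ there is in $\CF$. The class $\LV\subset\CF$ of \emph{Liouvillian} germs is defined in the same way, with (C3) replaced by two rules: $\exp$ is in the class, and a germ is in the class if all its first partial derivatives are. Because of (C2), $\LV$ is wider than the classical class of that name. In both classes, membership at a point implies membership at all nearby points. Infinite series, limits, and integrals in which one variable is only a parameter are not among the permitted operations.

If $f,g\in\CF$, then $\Phi\in\CF$. By Lemma \ref{lem:ode} and (C2), on a regular free arc $h$ has a closed form at a point if and only if $v$ does.

\begin{remark}
At levels where it is optimal to wait for absorption, \eqref{excursion} applies with $h(s)=s-b(s)$ and $-\bar f$ in place of $G$. It gives $v$ in closed form when $b,f\in\CF$. So these levels cause no difficulty, and the question concerns the free arcs.
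\end{remark}

\section{Obstruction to Explicit Solution}\label{sec:main}
\subsection{A Necessary Condition}
Let $\OO$ be the ring of holomorphic germs at a point of $\C^n$. Let $\Omega$ be its module of K\"ahler differentials over $\C$, and $\delta$ the differential of the exterior algebra of $\Omega$. Unlike $\diff$, the operator $\delta$ sees only algebraic relations between functions. A form in $\Omega$ is \emph{null} if its contraction with every $\partial/\partial z_i$ is zero. For a submodule $\NN$, congruence of two-forms modulo $\NN$ means congruence modulo $\NN\wedge\Omega$. A square matrix $\Theta$ of null forms is \emph{flat modulo $\NN$} if $\delta\Theta+\Theta\wedge\Theta\equiv0$ modulo $\NN$.

A \emph{chain} is a finite sequence of such matrices, each flat modulo the module generated by the entries of its predecessors. It is \emph{scalar} if all the matrices are $1\times1$. The module $\NN$ generated by all the entries of a chain satisfies $\delta\NN\equiv0$ modulo $\NN$.

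\begin{lemma}\label{lem:chain}
If $u\in\CF$, there is a chain, generating a module $\NN$, such that
\begin{equation}\label{tame}
\delta u\equiv\sum_i u_{z_i}\,\delta z_i\pmod\NN ,
\end{equation}
and the same congruence holds for all partial derivatives of $u$. If $u\in\LV$, the chain can be taken scalar.
\end{lemma}
\begin{proof}
If $\delta u\in\NN+\sum\OO\,\delta z_i$, contraction shows that the coefficients are those in \eqref{tame}. Applying $\delta$ to \eqref{tame} and contracting with $\partial/\partial z_j$ gives \eqref{tame} for $u_{z_j}$. Chains can be concatenated, and pulled back by holomorphic maps. This settles (C1). For (C2), pull back the chain of $P$ by $z\mapsto(z,u(z))$ and apply $\delta$ to $P(z,u(z))=0$.

For (C3), put $\hat A=\sum A_i\,\delta z_i$ and $\Theta=U^{-1}(\delta U-\hat AU)$. This matrix is null, and
\[
\delta\Theta+\Theta\wedge\Theta=-U^{-1}(\delta\hat A-\hat A\wedge\hat A)U .
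\]
By the compatibility conditions of the system, this vanishes modulo a chain for the entries of the $A_i$. We append $\Theta$ to that chain. For the two rules defining $\LV$ we append $e^{-z}\delta e^z-\delta z$ and $\delta u-\sum u_{z_i}\delta z_i$, respectively.
\end{proof}

From now on we work in the field $\MM$ of meromorphic germs in one variable $s$, with its K\"ahler differentials. Elements of $\MM$ are algebraically independent over a subfield if and only if their differentials are linearly independent modulo those of the subfield. A \emph{system} is a finite-dimensional space $\NN$ of null forms with $\delta\NN\equiv0$ modulo $\NN$. Chains generate systems, and sums of systems are systems. We often use that a null form in $\NN+\MM\,\delta s$ lies in $\NN$.

\begin{lemma}\label{lem:Lie}
Let $\NN$ be a system and let $\Theta$ be flat modulo $\NN$.
\begin{enumerate}
\item[(a)] We have $\Theta\equiv\sum\theta_iE_i$, where the $\theta_i$ are linearly independent modulo $\NN$ and the $E_i$ are a basis of a complex matrix Lie algebra $\g$.
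\item[(b)] Let $\omega\in\NN+\sum\MM\theta_i$, $\omega\notin\NN$, and $\delta\omega\equiv0$ modulo $\NN+\MM\omega$. Then a nonzero multiple of $\omega$ is congruent modulo $\NN$ to $\ell(\Theta)$ for some $\ell\in\g^*$, and $\ker\ell$ is a subalgebra.
\item[(c)] Let $\g=[\g,\g]$, and let $\eta$ be null with $\delta\eta\equiv0$ modulo $\NN$. Then the $\theta_i$ remain independent modulo $\NN+\MM\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a null form $\theta$, let $\nabla\theta$ be the contraction of $\delta\theta$ with $\diff/\diff s$. Then $\nabla(a\theta)=a'\theta+a\nabla\theta$, and $\nabla$ maps $\NN$ and the entries of $\Theta$ into $\NN$.

(a) Let the $\theta_i$ be a maximal set of entries that are independent over $\C$ modulo $\NN$. Suppose that they are dependent over $\MM$, and take a shortest relation, with one coefficient equal to $1$. Applying $\nabla$ shows that all its coefficients are constant, a contradiction. So $\Theta\equiv\sum\theta_iE_i$ with linearly independent constant matrices $E_i$. Flatness reads
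\begin{equation}\label{MC}
\sum_i\delta\theta_i\,E_i+\sum_{i<j}\theta_i\wedge\theta_j\,[E_i,E_j]\equiv0 .
\end{equation}
The $\theta_i\wedge\theta_j$ are independent modulo $\NN$, so each $[E_i,E_j]$ lies in the span of the $E_i$.

(b) Rescale $\omega$ so that $\omega\equiv\sum a_i\theta_i$ with some $a_i=1$. Then $\sum a_i'\theta_i\equiv\nabla\omega\in\NN+\MM\omega$, which forces all $a_i'=0$. After a constant change of basis, $\omega\equiv\theta_1$. By \eqref{MC}, $[E_i,E_j]$ has no $E_1$-component for $i,j>1$.

(c) Otherwise $\eta\equiv\sum a_i\theta_i$ with the $a_i$ not all zero. Since $\nabla\eta\in\NN$, the $a_i$ are constant, so $\eta\equiv\ell(\Theta)$ with $0\ne\ell\in\g^*$. By \eqref{MC}, $\ell$ vanishes on $[\g,\g]=\g$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:criterion}
Let $x$ be a holomorphic germ in $s$, and $\KK\subset\MM$ a field of finite transcendence degree over $\C$ that contains $s$, $x$ and $W=x'$. Suppose that $\KK$ carries commuting $\C$-derivations $\partial_x,\partial_s$ such that $\partial_xx=\partial_ss=1$, $\partial_xs=\partial_sx=0$, and $\diff/\diff s$ equals $Z:=\partial_s+W\partial_x$ on $\KK$. If $x\in\CF$, then
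\begin{equation}\label{proj}
ZR+2W_xR=-W_{xxx}
\end{equation}
has a solution $R\in\KK$.
\end{proposition}
\begin{proof}
\emph{Step 1: a solution in an extension of finite transcendence degree.} The forms $\delta u-u_x\delta x-u_s\delta s$, $u\in\KK$, span a system $\NN_*$. Extensions of $\partial_x,\partial_s$ to $\MM$ annihilate $\NN_*$. So the null form $\omega=\delta x-W\delta s$ is not in $\NN_*$, and $\delta\omega\equiv-W_x\,\omega\wedge\delta s$ modulo $\NN_*$.

By Lemma \ref{lem:chain}, $\omega$ lies in the span of a chain. Add the matrices of this chain to $\NN_*$ one at a time. We reach a system $\NN\supset\NN_*$ with $\omega\notin\NN$, and a matrix that is flat modulo $\NN$ and to which Lemma \ref{lem:Lie}(b) applies. We now use a theorem of Lie (see \cite{Hofmann}): a subalgebra of codimension one in a finite-dimensional complex Lie algebra is the preimage of the upper triangular matrices under a homomorphism to $\slt(\C)$. It yields a traceless $2\times2$ matrix $\Theta$, flat modulo $\NN$, with $\Theta_{21}\equiv a\omega$ and $a\ne0$.

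A basis of $\NN$, the matrix $\Theta$ and the congruences they satisfy are all defined over a finitely generated extension $\KK_1$ of $\KK$. Since $\omega\notin\NN$, the forms $\delta x,\delta s$ are independent modulo $\NN$. Complete them, by differentials of elements of $\KK_1$, to a basis of the differentials of $\KK_1$ modulo $\NN$. The dual derivations annihilate $\NN$, and they commute because $\delta\NN\equiv0$. The first two extend $\partial_x,\partial_s$, and we keep these names for them.

Adjoin to $\KK_1$ a $2\times2$ matrix $U$ of indeterminates, with $\partial U=U\Theta(\partial)$ for $\partial=\partial_x,\partial_s$. By flatness the derivations still commute. The ratio $H=U_{11}/U_{21}$ satisfies $\partial H=-(\det U)\,\Theta_{21}(\partial)/U_{21}^2$. Hence $ZH=0$ and $H_x\ne0$. Since $[\partial_x,Z]=W_x\partial_x$, the element $u=H_{xx}/H_x$ satisfies
\begin{equation}\label{affine}
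Zu+W_xu=-W_{xx}.
\end{equation}
For any solution $u$ of \eqref{affine}, the element $R=u_x-u^2/2$ solves \eqref{proj}. So \eqref{proj} has a solution $R$ in $\KK_1(U)$.

\emph{Step 2: descent.} Put $R_n=\partial_x^nR$. By induction,
\begin{equation}\label{jets}
ZR_n=-(n+2)W_xR_n+\beta_n .
\end{equation}
Here $\beta_0=-W_{xxx}$. For $n\ge1$, $\beta_n$ is $-c_nW_{xx}R_{n-1}$ plus an affine function of $R_0,\dots,R_{n-2}$ over $\KK$, with a constant $c_n>0$.

Suppose that \eqref{proj} has no solution in $\KK$. Then neither has \eqref{affine}. Also, no $e\in\KK\setminus\{0\}$ satisfies $Ze=jW_xe$ with an integer $j\ge1$, since $-e_x/(je)$ would solve \eqref{affine}.

Let $B_n$ be the polynomial ring over $\KK$ in indeterminates $R_0,\dots,R_{n-1}$, with $Z$ acting by \eqref{jets}. We claim that $B_n$ has no nonzero proper $Z$-stable ideal. The evaluation map $B_n\to\KK_1(U)$ is then injective for every $n$. This contradicts the finite transcendence degree of $\KK_1(U)$ and proves the proposition.

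The claim holds for $B_0=\KK$. Assume it for $B_n$, and suppose that $B_{n+1}=B_n[R_n]$ has such an ideal. We use the standard argument for simple derivations, due to Shamsuddin. Let $d\ge1$ be the least degree in $R_n$ of a nonzero element of the ideal. The leading coefficients in degree $d$, together with $0$, form a $Z$-stable ideal of $B_n$. So our ideal contains a monic element $P=R_n^d-d\,t\,R_n^{d-1}+\cdots$. The element $ZP+d(n+2)W_xP$ has smaller degree and therefore vanishes. This gives
\[
Zt=-(n+2)W_xt+\beta_n,\qquad t\in B_n .
\]
For $n=0$ this is excluded. For $n\ge1$, order the monomials lexicographically with $R_{n-1}>\dots>R_0$, and give $R_i$ the weight $i+2$. Up to lower monomials, $Z$ multiplies a monomial of weight $p$ by $-pW_x$. If the leading monomial of $t$ exceeds $R_{n-1}$, its weight is $p\ge n+3$, and its coefficient $e$ satisfies $Ze=(p-n-2)W_xe$. Otherwise the coefficient of $R_{n-1}$ in $t$, divided by $c_n$, solves \eqref{affine}. Both cases are excluded, and the claim follows.
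\end{proof}

\subsection{General Diffusions}
\begin{theorem}\label{thm:general}
Let $\mu,\sigma^2$ be rational, let $q>0$, and assume {\rm(H)}. Let $h$ be a regular free arc of \eqref{problem}, and let $f$ and $g$ be Liouvillian at the points of its graph. If $h$ or $v$ has a closed form at some point of $J$, then $h$ is an exceptional curve.
\end{theorem}

We need two lemmas, in both of which (H) is assumed. For a holomorphic germ $x$ in $s$ whose value is not a pole of $r$, put
\[
\Theta^x=Y(x)^{-1}\big(\delta Y(x)-A(x)Y(x)\,\delta x\big),
\]
with any local determination of $Y$. This matrix is null, traceless and flat. If $x$ is not constant, its three components are linearly independent, because $\C(x,Y(x))$ has transcendence degree four. By Lemma \ref{lem:Lie}(c), they remain independent modulo any scalar chain. We shall use two identities. If $y=c_1y_1+c_2y_2$ with a constant vector $c\ne0$, and $\pi=-y'(x)/y(x)$, then
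\begin{equation}\label{riccati}
\delta\pi-(\pi^2-r(x))\,\delta x=-\det(c,\Theta^xc)/y(x)^2 .
\end{equation}
For a constant matrix $C$, the matrix $T^C=Y(x)CY(s)^{-1}$ satisfies
\begin{equation}\label{transfer}
\delta T^C=Y(x)(\Theta^xC-C\Theta^s)Y(s)^{-1}+A(x)T^C\delta x-T^CA(s)\,\delta s .
\end{equation}
Note that $\det(c,\Theta c)=\Theta_{21}c_1^2-2\Theta_{11}c_1c_2-\Theta_{12}c_2^2$ for traceless $\Theta$.

\begin{lemma}\label{lem:AS}
Let $x$ be nonconstant. Then one of the following holds.
\begin{enumerate}
\item[(i)] The six components of $\Theta^x,\Theta^s$ are independent modulo every scalar chain.
\item[(ii)] We have $\Theta^x=C\Theta^sC^{-1}$ for some $C\in SL_2(\C)$, and $x$ and $T^C$ are algebraic over $\C(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:Lie}(a) to ${\rm diag}(\Theta^x,\Theta^s)$ with $\NN=0$. We obtain a subalgebra $\g$ of $\slt\times\slt$ that projects onto both factors. If $\g=\slt\times\slt$, then (i) follows from Lemma \ref{lem:Lie}(c). Otherwise $\g$ is the graph of an automorphism of the simple algebra $\slt$, and this automorphism is inner. So $\Theta^xC=C\Theta^s$ for some $C$. By \eqref{transfer}, $T^C$ is algebraic over $\C(x,s)$. If $x$ were transcendental over $\C(s)$, then $T^C$ would be an invertible algebraic solution of $\partial_xT^C=A(x)T^C$. Fixing a generic value of $s$ would contradict (H).
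\end{proof}

Fix a point of the arc. Let $\Bbbk$ be the field of meromorphic germs in two variables, at this point, that is generated over $\C(x,s)$ by $\Lambda$, $\Gamma$ and their partial derivatives. Its elements are quotients of Liouvillian germs. Regard $\rho,\kappa,\chi$ as indeterminates. Formulas \eqref{rules} define commuting derivations $\partial_x,\partial_s$ of $\Bbbk[\rho,\kappa,\chi]$. In view of \eqref{ode}, put
\[
W=-(\Gamma\rho+\Gamma_x)/\Lambda,\qquad Z=\partial_s+W\partial_x .
\]
Then
\begin{equation}\label{Z}
Z\rho=\chi+W(\rho^2-r(x)),\qquad Z\kappa=\kappa^2-r(s)+W\chi,\qquad Z\chi=2\chi(\kappa+W\rho).
\end{equation}
Setting $\chi=0$ gives a derivation $Z_0$ of $\Bbbk[\rho,\kappa]$.

\begin{lemma}\label{lem:cone}
If $0\ne\Delta\in\Bbbk[\rho,\kappa]$ divides $Z_0\Delta$, then $\Delta\in\Bbbk[\rho]$.
\end{lemma}
\begin{proof}
The irreducible factors of $\Delta$ have the same property. So suppose that $\Delta$ is irreducible and involves $\kappa$. Choose a generic complex point of $\{\Delta=0\}$, with $(x,s)$ near the base point. There all coefficients are holomorphic, and $\Delta_\kappa$, $W$, $\Lambda$, $\Gamma$ are nonzero. The integral curve of $Z_0$ through this point stays in $\{\Delta=0\}$. We regard $x,\rho,\kappa$ along it as elements of $\MM$. Then $x$ is not constant, $\rho=-y'(x)/y(x)$ and $\kappa=-\tilde y'(s)/\tilde y(s)$, where $y,\tilde y$ solve \eqref{normal}.

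Let $\NN_0$ be spanned by the pull-back to this curve of a scalar chain for $\Lambda$ and $\Gamma$. Let $\NN_1$ be spanned by $\NN_0$ and the components of $\Theta^x$. The form
\[
\eta=y(x)\Lambda\,\delta x+\big(y(x)\Gamma_x-y'(x)\Gamma\big)\,\delta s=y(x)\Lambda\,(\delta x-x'\delta s)
\]
is null. By \eqref{closed}, $\delta\eta\equiv0$ modulo $\NN_1$. Applying $\delta$ to $\Delta=0$ shows that $\delta\kappa\in\NN_1+\MM\eta+\MM\,\delta s$. Hence the null form $\delta\kappa-(\kappa^2-r(s))\delta s$ lies in $\NN_1+\MM\eta$. By \eqref{riccati}, the components of $\Theta^s$ are dependent modulo $\NN_1+\MM\eta$. By Lemma \ref{lem:Lie}(c), they are then dependent modulo $\NN_1$. So case (i) of Lemma \ref{lem:AS} fails, and $x$ is algebraic.

But now $\rho=-(\Lambda x'+\Gamma_x)/\Gamma$ gives $\delta\rho\in\NN_0+\MM\,\delta s$. Therefore $\delta\rho-(\rho^2-r(x))\delta x\in\NN_0$. By \eqref{riccati}, this contradicts the independence of the components of $\Theta^x$ modulo $\NN_0$.
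\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We may assume that $x=h(s)$ is in $\CF$ at a point $s_0$.

\emph{Step 1: if $h\in\LV$ at some point, then $h$ is exceptional.} By \eqref{ode}, the function $\rho(h(s),s)$ is Liouvillian at that point too. Let $\NN_0$ be spanned by a scalar chain for these two germs. The second column of $T$ is $Y(x)c$ with $c=(-y_2(s),y_1(s))^\top$. By \eqref{transfer},
\[
\delta\rho\equiv-\det\big(c,(\Theta^x-\Theta^s)c\big)/D^2\pmod{\delta x,\ \delta s}.
\]
Hence the null form $\det(c,(\Theta^x-\Theta^s)c)$ lies in $\NN_0$. This is impossible if $x$ is constant, since then $\Theta^x=0$. It is also impossible in case (i) of Lemma \ref{lem:AS}. So we are in case (ii). The components of $\Theta^s$ are independent modulo $\NN_0$, so
\[
\det\big(c,(CEC^{-1}-E)c\big)=0\qquad\text{for all }E\in\slt(\C).
\]
Since $y_2/y_1$ is not constant, this quadratic form in $c$ vanishes identically. Thus $CEC^{-1}=E$ for all $E$, and $C=\pm I$. So $h$ and $T(h(s),s)$ are algebraic.

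From now on we suppose that $h$ is nowhere Liouvillian, and we derive a contradiction.

\emph{Step 2: $\chi$ is, up to a factor in $\Bbbk$, the only irreducible $\Delta\in\Bbbk[\rho,\kappa,\chi]$ that divides $Z\Delta$.} We first record a consequence of \eqref{Z}. If $\Delta=e(\rho,\chi)\kappa^n+\cdots$ has degree $n$ in $\kappa$, then the coefficient of $\kappa^{n+1}$ in $Z\Delta$ is $ne+2\chi e_\chi$. Therefore
\begin{equation}\label{degree}
\deg_\kappa Z\Delta\le\deg_\kappa\Delta\quad\Longrightarrow\quad\Delta\in\Bbbk[\rho].
\end{equation}
Now let $\Delta\ne0$, $\chi\nmid\Delta$ and $Z\Delta=\lambda\Delta$. The derivation $Z$ raises the total degree in $(\kappa,\chi)$ by at most one. So $\lambda=\lambda_0+\lambda_1\kappa+\lambda_2\chi$ with $\lambda_i\in\Bbbk[\rho]$. By Lemma \ref{lem:cone}, $\Delta|_{\chi=0}\in\Bbbk[\rho]$, and hence $\lambda_1=0$. By \eqref{degree}, $\Delta\in\Bbbk[\rho]$. The coefficient of $\chi$ in $Z\Delta=\lambda\Delta$ then gives $\Delta_\rho=\lambda_2\Delta$, so $\Delta\in\Bbbk$.

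\emph{Step 3: restriction to the arc embeds $\KK=\Bbbk(\rho,\kappa,\chi)$ in $\MM$.} No nonzero germ $u\in\LV$ vanishes along the arc. Indeed, let $j\ge1$ be the least integer such that $\partial_x^ju$ does not vanish identically along it. Then (C2), applied to $\partial_x^{j-1}u$, would put $h$ in $\LV$ at a nearby point. So $\Bbbk$ embeds in $\MM$.

Let $\NN_0$ be spanned by the pull-back of a scalar chain for $\Lambda$ and $\Gamma$. The differentials of $\Bbbk$ lie in $\NN_0+\MM\,\delta x+\MM\,\delta s$. In particular, $\Bbbk$ has finite transcendence degree. Since $h$ is not algebraic, case (i) of Lemma \ref{lem:AS} holds. The three components of $\Theta^x-\Theta^s$ are thus independent modulo $\NN_0+\MM\,\delta s$. They span at least two dimensions modulo $\NN_0+\MM\,\delta x+\MM\,\delta s$. By \eqref{transfer}, $\Bbbk(T)$ has transcendence degree at least two over $\Bbbk$ along the arc. The same is true of $\Bbbk(\rho,\kappa,\chi)$, over which $T$ is algebraic.

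The kernel of the restriction map $\Bbbk[\rho,\kappa,\chi]\to\MM$ is therefore a prime ideal of height at most one. It is $Z$-stable by \eqref{ode}. If it were nonzero, it would be generated by an irreducible $\Delta$ dividing $Z\Delta$, that is, by $\chi$. But $\chi\ne0$ on the arc. So the kernel is zero.

\emph{Step 4: conclusion.} By Proposition \ref{prop:criterion}, equation \eqref{proj} has a solution $R\in\KK$. Note that $W_x$ and $W_{xxx}$ lie in $\Bbbk[\rho]$. Every irreducible factor $\Delta$ of the denominator of $R$ divides $Z\Delta$, since otherwise $ZR$ would have a pole of higher order than $R$ along $\Delta$. By Step 2, $R$ is a polynomial, or $R=\chi^{-j}\tilde R$ with $j\ge1$ and a polynomial $\tilde R$ not divisible by $\chi$.

In the second case, $\tilde R_0=\tilde R|_{\chi=0}$ satisfies
\[
Z_0\tilde R_0=(2j\kappa+2jW\rho-2W_x)\tilde R_0 .
\]
Lemma \ref{lem:cone} gives $\tilde R_0\in\Bbbk[\rho]$, which is incompatible with the term $2j\kappa$. So $R$ is a polynomial. By \eqref{degree}, $R\in\Bbbk[\rho]$. The coefficient of $\chi$ in \eqref{proj} gives $R_\rho=0$. The left side of \eqref{proj} now has degree at most two in $\rho$, while the right side has leading term $6(\Gamma/\Lambda)\rho^4$. This is the desired contradiction.
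\end{proof}

Neither the hypothesis (H) nor the exception can be removed.

\begin{proposition}\label{prop:converse}
If {\rm(H)} fails, or if an exceptional curve exists, then for suitable $b$, $f$ and $g$ there is a regular free arc in closed form, along which $f$ and $g$ are Liouvillian.
\end{proposition}
\begin{proof}
Let $h$ be the exceptional curve, or let $h(s)=s-\epsilon$ with small $\epsilon>0$ if (H) fails. On a suitable compact interval $[s_0,s_1]$, the functions $h(s)$ and $T(h(s),s)$ are Liouvillian. Let $U(\cdot,s)$ solve $(\A-q)U=0$ with $U(s,s)=1$ and $U_x(s,s)=0$. Then $U\ge1$ and $U_s(s,s)=0$. The solution $U_s(\cdot,s)$ has nonzero slope at $s$, so it has no other zero.

Take $f=0$, and take $b(s)$ slightly larger than $s-h(s)$. For $s_0\le s<s_1$ put
\[
g(x,s)=\Big(U(h(s),s)+U_x(h(s),s)(x-h(s))-C(x-h(s))^2\Big)^+ .
\]
Put $g(s_1,s_1)=1$ and $g=0$ elsewhere. For large $C$ we have $g\le U$ before absorption, with equality on the graph of $h$. The process $e^{-qt}U(X_t,S_t)$ is a bounded martingale up to $\zeta\wedge T_{s_1}$. By optional stopping, $V=U$ for $h(s)\le x\le s$, and $h$ is a free arc on $(s_0,s_1)$. Along it, $g_s=U_s\ne0$, and $\Lambda<0$ for large $C$.
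\end{proof}

\subsection{Special Cases}
For the following processes, $(\A-q)u=0$ becomes Kummer's equation
\[
zu''+(a+a'-z)u'-au=0 .
\]
In the Bessel case a factor $e^{-z/2}$ has to be removed first.
\[
\begin{array}{l|c|c|c}
\text{Process}&z&a&a'\\ \hline
\diff X=\theta(\bar x-X)\diff t+\sigma\,\diff B,\ \ \theta>0&\theta(x-\bar x)^2/\sigma^2&q/(2\theta)&1/2-q/(2\theta)\\
\diff X=(\alpha-\theta X)\diff t+\sigma\sqrt X\,\diff B,\ \ \theta\ne0&2\theta x/\sigma^2&q/\theta&2\alpha/\sigma^2-q/\theta\\
\text{Bessel process of dimension }d&2\sqrt{2q}\,x&(d-1)/2&(d-1)/2
\end{array}
\]
Kummer's equation has a solution with an algebraic logarithmic derivative if and only if $a$ or $a'$ is an integer \cite{MR}. So (H) holds exactly when $a,a'\notin\mathbb Z$.

\begin{theorem}\label{thm:classical}
Let $X$ be one of these processes and $q>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $b$, $f$ and $g$ there is a regular free arc along which $f,g$ are Liouvillian, and at some point of which $h$ or $v$ has a closed form.
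\item[(ii)] One of $a,a'$ is an integer. This means that $q/\theta\in\mathbb Z$ for the Ornstein--Uhlenbeck process, that $q/\theta\in\mathbb Z$ or $2\alpha/\sigma^2-q/\theta\in\mathbb Z$ for the square-root process, and that $d$ is an odd integer for the Bessel process.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:general} and Proposition \ref{prop:converse}, it suffices to show that there is no exceptional curve when $a,a'\notin\mathbb Z$. Suppose that $h$ is one. By (H), it is not constant. For $\theta<0$ we apply Kummer's transformation, which replaces $z$ by $-z$ and interchanges $a$ and $a'$. After shrinking the interval, we may assume that $z_1=z(h(s))$ and $z_2=z(s)$ are positive.

The maps $u\mapsto u'$ and $u\mapsto u'-u$ raise $a$ and $a'$, respectively, by one. They are bijective on solutions because $a,a'\ne0$. Using them and their inverses, we reduce to $0<a,a'<1$. The substitution $y=z^{(a+a')/2}e^{-z/2}u$ then gives Whittaker's equation
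\[
y''=\Big(\frac14-\frac{k_0}z+\frac{m_0^2-1/4}{z^2}\Big)y,\qquad k_0=\frac{a'-a}2,\quad m_0=\frac{a+a'-1}2,
\]
and $|k_0|+|m_0|<1/2$. Take two independent solutions of the reduced Kummer equation, viewed as meromorphic functions of $x\in\II$. Let $Y_1,Y_2$ be the corresponding Wronskian matrices of Whittaker's equation at $z_1,z_2$. They differ from $Y(h(s))$ and $Y(s)$ by algebraic matrices, so $\tilde T=Y_1Y_2^{-1}$ is algebraic. We claim that $\tilde T_{12}=0$.

Take a compact Riemann surface on which $z_1$, $z_2$ and $\tilde T$ are meromorphic. The relation $Y_1=\tilde TY_2$ persists under analytic continuation. Fix $\epsilon$ with $|k_0|<\epsilon<1/2-|m_0|$. We estimate $\tilde T_{12}$ along a generic ray approaching a given point.

Suppose that $z_1,z_2$ are finite at the point. The entry $\tilde T_{12}$ is bilinear in solutions at $z_1$ and at $z_2$, and all solutions are $O(|z|^\epsilon)$ as $z\to0$. So $\ord\tilde T_{12}\ge\epsilon(\ord z_1+\ord z_2)$.

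It cannot happen that only one of $z_1,z_2$ has a pole. The corresponding $Y_i$ would grow exponentially, while the other one and $\tilde T^{\pm1}$ grow at most polynomially.

At a common pole, the asymptotic expansions of Whittaker functions \cite{Olver} give $Y_i=G_iE(z_i)C_i$. Here $G_i^{\pm1}$ is bounded, $C_i$ is constant, and $E(z)={\rm diag}(e^{z/2}z^{-k_0},e^{-z/2}z^{k_0})$. The matrix
\[
G_1^{-1}\tilde TG_2=E(z_1)C_1C_2^{-1}E(z_2)^{-1}
\]
grows at most polynomially. Each of its entries is a constant times $e^{(\pm z_1\pm z_2)/2}z_1^{\mp k_0}z_2^{\mp k_0}$. On a generic ray, each exponential is either bounded or grows faster than any power, and in the second case the constant must vanish. Hence $\ord\tilde T_{12}\ge|k_0|(\ord z_1+\ord z_2)$.

The orders of $\tilde T_{12}$ thus add up to at least $(\epsilon-|k_0|)(\deg z_1+\deg z_2)>0$. This proves the claim.

It follows that the ratio of the two solutions takes the same value at $h(s)$ and at $s$. But this ratio is injective on $\II$. When $z$ is proportional to $x$, the reason is that the solution ${}_1F_1(a;a+a';z)$ is positive, so the ratio with this denominator is strictly monotone. For the Ornstein--Uhlenbeck process, the reduced value of $a+a'$ is $1/2$ or $3/2$. Up to a M\"obius map, the ratio is then
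\[
(x-\bar x)\,{}_1F_1(a_1+\tfrac12;\tfrac32;z)\big/{}_1F_1(a_1;\tfrac12;z),
\]
with $a_1=a$ or $a_1=a-1/2$, respectively, and $a_1>0$ in both cases. This function is continuous, odd in $x-\bar x$, and strictly monotone for $x>\bar x$. So $h(s)=s$, a contradiction.
\end{proof}

\begin{remark}[Russian option]\label{rem:russian}
Let $X$ be an Ornstein--Uhlenbeck process, and let $f=0$, $g=s$, $b\equiv\infty$ and $s>0$. The discounted reward has an integrable supremum and tends to zero, and $V$ is Lipschitz because $X_t$ is affine in $X_0$. So the first entrance time of $\{V=g\}$ is optimal \cite[Chapter I]{PS}. The point $(s,s)$ is not a stopping point, since $\E^{s,s}S_t-s$ is of order $\sqrt t$. Each level contains a stopping point, since otherwise $V(x,s)=v(s)\psi(x)/\psi(s)\to0$ as $x\to-\infty$. Let $h(s)$ be the highest one. The first part of the proof of Lemma \ref{lem:ode} does not use continuity of $h$, and gives $mv=\Phi(h,s)$. Since $\Lambda<0$ everywhere, $h$ is continuous. It is therefore a regular free arc on $(0,\infty)$. If $q/\theta\notin\mathbb Z$, then neither the boundary nor the price $V(s,s)$ has a closed form at any $s>0$.
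\end{remark}

\section{Application}\label{sec:app}
Let $X$ be a geometric Brownian motion, so that $\varphi=x^{\gamma_0}$ and $\psi=x^{\gamma_1}$ with $\gamma_0<0<\gamma_1$. Hypothesis (H) fails, and homogeneous rewards do lead to explicit solutions \cite{SS}. We show that a positive strike destroys this. Take $f=0$, $b\equiv\infty$ and
\begin{equation}\label{pi}
g(x,s)=(x^\alpha s^\beta-K)^+,\qquad\alpha\ge0,\quad\beta>0,\quad K>0,\quad\alpha+\beta<\gamma_1 .
\end{equation}
The last inequality is the usual finiteness condition. These are the $\pi$ options of \cite{GZ}. The case $\alpha=0$, $\beta=1$ is the fixed-strike lookback option of \cite{Pedersen,GS}.

\begin{theorem}\label{thm:lookback}
Under \eqref{pi}, there is an $s_*$ such that the highest stopping point $h(s)$ at level $s$ is a regular free arc on $(s_*,\infty)$. Neither $h$ nor $V(s,s)$ has a closed form at any point of $(s_*,\infty)$.
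\end{theorem}
\begin{proof}
Replacing $X$ by $X^\beta$, we may assume $g=(x^as-K)^+$ with $a\ge0$ and $\gamma_1>a+1$. Put
\[
M=a-\gamma_0>0,\qquad N=\gamma_1-a>1,\qquad\nu=M+N,\qquad L=MN,\qquad y=\log(s/x).
\]

\emph{Step 1: the arc.} Since $e^{-qt}X_t^{\gamma_1}$ is a positive martingale and $a+1<\gamma_1$, the process $e^{-qt}S_t^{a+1}$ has an integrable supremum and tends to zero. By scaling, $V$ is continuous. So the first entrance time of $\{V=g\}$ is optimal.

The value $V_0$ for strike zero is homogeneous of degree $a+1$, and $0\le V_0-V\le K$. Hence $v(s)/s^{a+1}\to v_0:=V_0(1,1)$. As in Remark \ref{rem:russian}, $v_0>1$. So for large $s$ the point $(s,s)$ is not a stopping point. If a large level $s$ had no stopping point, then $V(x,s)=v(s)(x/s)^{\gamma_1}$, which is less than $g(x,s)$ for a small fixed ratio $x/s$. Thus $h(s)<s$ exists, and $g(h(s),s)>0$ because $V>0$.

By the tangency in the proof of Lemma \ref{lem:ode}, $\Lambda\le0$ at $x=h(s)$, and there
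\[
\frac{v(s)}{s^{a+1}}=\frac{Ne^{-My}+Me^{Ny}}{\nu}-\frac K{s^{a+1}}\cdot\frac{\gamma_1e^{\gamma_0y}-\gamma_0e^{\gamma_1y}}{\nu}.
\]
The sign of $\Lambda$ is that of $|\gamma_0\gamma_1|K-Lx^as$. So for large $s$ the set $\{y>0:\Lambda\le0\}$ is an interval, which exhausts $(0,\infty)$ as $s\to\infty$. On it the right side is strictly increasing in $y$, by \eqref{closed}. The first fraction increases from $1$ to $\infty$. Hence the root $y(s)$ is unique and tends to a limit in $(0,\infty)$. For large $s$ it follows that $\Lambda<0$ at $h(s)$ and that $h$ is continuous. Since $g_s\ne0$, $h$ is a regular free arc.

Introduce the variables
\[
w=\frac{N+Me^{\nu y}}{e^{\nu y}-1},\qquad k=\frac{\gamma_0\gamma_1K}{x^as},\qquad\text{so that}\quad\frac{\diff w}{\diff y}=-(w-M)(w+N).
\]
Equation \eqref{ode} reads $sx'/x=w/(k+L)$. If $y$ were constant along the arc, then $k=w-L$ would be constant, which it is not. So $w$ is a local coordinate at all but isolated points, and
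\begin{equation}\label{abel}
(w-M)(w+N)\,\frac1k\frac{\diff k}{\diff w}=\frac{k+L+aw}{k+L-w}.
\end{equation}
As $s\to\infty$ along the arc, $k\to0$ and $w$ tends to a limit in $(M,\infty)$.

\emph{Step 2: $k$ is not algebraic over $\C(w)$.} Suppose that it is, with $d$ branches. All of them satisfy \eqref{abel}, and their product $\Pi$ is a nonzero rational function. We examine their Puiseux expansions.

Let a branch have nonzero order at a finite point other than $M$ and $-N$. Then the right side of \eqref{abel} is unbounded there. This forces $k\to0$ and $w\to L$. In that case \eqref{abel} gives $k=O(w-L)$, so the order is at least one. By Step 1, such a branch exists. No branch has a pole at $w=M$, since \eqref{abel} would then give it the order $1/\nu>0$. Hence
\begin{equation}\label{norm}
\Pi=c\,(w-M)^{n_1}(w+N)^{n_2}(w-L)^{n_3},\qquad n_1\ge0,\quad n_3\ge1 .
\end{equation}

At infinity, let $k\sim c'w^p$. The left side of \eqref{abel} is $pw+o(w)$. The right side is bounded unless $k/w\to1$. So there are two types of branch:
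\[
k=c'\Big(1+\frac aw+o(w^{-1})\Big)\qquad\text{or}\qquad k=w\Big(1+\frac{1+a-L}w+o(w^{-1})\Big).
\]
By \eqref{abel}, the difference of two distinct branches of the second type would have a logarithmic derivative tending to $-1/(1+a)$. No algebraic function does. So the number $j$ of branches of the second type is $0$ or $1$.

Comparing the first two terms of $\Pi$ at infinity with \eqref{norm}, we get
\[
n_1+n_2+n_3=j,\qquad-n_1M+n_2N-n_3L=da+j(1-L).
\]
Eliminating $n_2$ gives
\[
(j-n_3)(N+L)=n_1\nu+da+j .
\]
For $j=0$ the left side is negative and the right side is not. For $j=1$ the left side is at most $0$ and the right side is at least $1$. This is a contradiction.

\emph{Step 3: the obstruction.} Suppose that $h$ has a closed form at some point. Then $z=1/k$, as a function of $w$, has one at a nearby point. By Step 2, Proposition \ref{prop:criterion} applies to $\KK=\C(w,z)$, with $(w,z)$ in place of $(s,x)$. From now on a prime denotes $\diff/\diff y$. With $\bar a=1+a$, equation \eqref{abel} becomes
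\[
z'=\sum_{n\ge1}a_nz^n,\qquad a_1=1,\qquad a_{n+1}=\bar a\,w(w-L)^{n-1}\quad(n\ge1).
\]
Expand the solution of \eqref{proj} as a Laurent series $R=\sum_iR_iz^i$ with $R_i\in\C(w)$. Multiplying \eqref{proj} by $w'$ and comparing coefficients gives
\begin{equation}\label{rec}
R_i'+\sum_{n\ge1}(i+n+1)\,a_nR_{i+1-n}=-(i+1)(i+2)(i+3)\,a_{i+3},
\end{equation}
where the right side is zero for $i<0$. We use three facts.
\begin{enumerate}
\item[(F1)] For an integer $j$, we have $e^{jy}\in\C(w)$ if and only if $j/\nu\in\mathbb Z$. Since $\nu>1$, this excludes $j=\pm1$.
\item[(F2)] No function $e^{jy}w$ is the derivative of a function meromorphic at $y=0$, because $w$ has a simple pole there.
\item[(F3)] If $u'+2u=w(w-L)$ has a solution in $\C(w)$, then $L+N-M=2$ and $\nu>2$.
\end{enumerate}
To prove (F3), note that $u=L/2-w$ gives $u'+2u=w(w-L)+(L+N-M-2)w$. By (F2), the last term must vanish. Then $(M+1)(N-1)=1$, and $\nu=(M+1)+(N-1)>2$ because $M>0$.

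Suppose that $R$ has a pole at $z=0$, of order $j+2$ with $j\ge-1$. By \eqref{rec}, $R_{-j-2}=Ce^{jy}$ with $C\ne0$. So $j\ge0$, by (F1). The next equation is
\[
\big(e^{(1-j)y}R_{-j-1}\big)'=(j-2)\,\bar a\,Ce^yw .
\]
By (F2), $j=2$. Then (F1) gives $\nu=2$ and $R_{-3}=0$. The equation for $i=-2$ becomes $R_{-2}'=-2\bar aCe^{2y}w(w-L)$. Applying (F3) to a constant multiple of $e^{-2y}R_{-2}$ gives $\nu>2$, a contradiction.

So $R$ has no pole at $z=0$. The equation for $i=0$ is $R_0'+2R_0=-6\bar a\,w(w-L)$. By (F3) and (F1), we have $N-M=2-L$ and $R_0=6\bar a(w-L/2)$. The equation for $i=1$ is then
\begin{equation}\label{last}
R_1'+3R_1=-24\bar a\,\big[\bar a\,w(w-L/2)+w(w-L)^2\big].
\end{equation}
Now $w'=-w^2+(L-2)w+L$. The operator $u\mapsto u'+3u$ therefore acts as follows:
\[
1\mapsto3,\qquad w\mapsto-w^2+(1+L)w+L,\qquad w^2\mapsto-2w^3+(2L-1)w^2+2Lw .
\]
Modulo its image, $w^2\equiv(1+L)w$ and $w^3\equiv(L^2+\frac32L-\frac12)w$. So the bracket in \eqref{last} is congruent to
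\[
\Big(\bar a\Big(1+\frac L2\Big)-\frac{L+1}2\Big)w=\frac{1+2a+aL}2\,w .
\]
The coefficient is positive. By (F2), equation \eqref{last} has no solution in $\C(w)$. Hence $h$ has no closed form at any point, and neither has $v$.
\end{proof}

\begin{remark}\label{rem:EO}
The lookback reward $(s-K)^+$ is nondecreasing in $s$, and $\log\varphi$ is strictly convex. So the hypotheses of \cite[Proposition 3.2]{EO} are met; see also \cite[Proposition 4.1]{EO2}. The pointwise maximization given there would make $V(s,s)$ a constant multiple of $s-K$ for $s>K$. This contradicts Theorem \ref{thm:lookback}. The excursion calculation \eqref{excursion} of those papers is not affected. What the theorem shows is that the optimization over boundaries which follows it cannot, in general, be carried out by any closed formula.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AM} L.~H.~R. Alvarez and P.~Matom\"aki. Optimal stopping of the maximum process. \emph{J. Appl. Probab.}, 51:818--836, 2014.
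\bibitem{Ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.
\bibitem{BCFN} D.~Bl\'azquez-Sanz, G.~Casale, J.~Freitag and J.~Nagloo. A differential approach to Ax--Schanuel, I. arXiv:2102.03384, 2021.
\bibitem{Casale} G.~Casale. Feuilletages singuliers de codimension un, groupo\"\i de de Galois et int\'egrales premi\`eres. \emph{Ann. Inst. Fourier}, 56:735--779, 2006.
\bibitem{DK} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.}, 107:173--212, 2003.
\bibitem{EO} M.~Egami and T.~Oryu. Explicit solutions for optimal stopping of maximum process with absorbing boundary that varies with it. arXiv:1509.08203, 2015.
\bibitem{EO2} M.~Egami and T.~Oryu. Explicit solutions for optimal stopping of linear diffusion and its maximum. arXiv:1609.03011, 2016.
\bibitem{GS} X.~Guo and L.~Shepp. Some optimal stopping problems with nontrivial boundaries for pricing exotic options. \emph{J. Appl. Probab.}, 38:647--658, 2001.
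\bibitem{GZ} X.~Guo and M.~Zervos. $\pi$ options. \emph{Stochastic Process. Appl.}, 120:1033--1059, 2010.
\bibitem{Hofmann} K.~H. Hofmann. Lie algebras with subalgebras of co-dimension one. \emph{Illinois J. Math.}, 9:636--643, 1965.
\bibitem{Kovacic} J.~J. Kovacic. An algorithm for solving second order linear homogeneous differential equations. \emph{J. Symbolic Comput.}, 2:3--43, 1986.
\bibitem{Lehoczky} J.~P. Lehoczky. Formulas for stopped diffusion processes with stopping times based on the maximum. \emph{Ann. Probab.}, 5:601--607, 1977.
\bibitem{MR} J.~Martinet and J.-P. Ramis. Th\'eorie de Galois diff\'erentielle et resommation. In \emph{Computer Algebra and Differential Equations}, pages 117--214. Academic Press, 1989.
\bibitem{MRS} J.~J. Morales-Ruiz, J.-P. Ramis and C.~Sim\'o. Integrability of Hamiltonian systems and differential Galois groups of higher variational equations. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 40:845--884, 2007.
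\bibitem{Olver} F.~W.~J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.
\bibitem{Pedersen} J.~L. Pedersen. Discounted optimal stopping problems for the maximum process. \emph{J. Appl. Probab.}, 37:972--983, 2000.
\bibitem{Peskir} G.~Peskir. Optimal stopping of the maximum process: the maximality principle. \emph{Ann. Probab.}, 26:1614--1640, 1998.
\bibitem{PS} G.~Peskir and A.~N. Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.
\bibitem{RZ} N.~Rodosthenous and M.~Zervos. Watermark options. \emph{Finance Stoch.}, 21:157--186, 2017.
\bibitem{RZ2} N.~Rodosthenous and M.~Zervos. On the applicability of the maximality principle in optimal stopping: an example involving a diffusion and its running maximum. arXiv:2505.18394, 2025.
\bibitem{SS} L.~Shepp and A.~N. Shiryaev. The Russian option: reduced regret. \emph{Ann. Appl. Probab.}, 3:631--640, 1993.
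\bibitem{Singer} M.~F. Singer. Liouvillian first integrals of differential equations. \emph{Trans. Amer. Math. Soc.}, 333:673--688, 1992.
\end{thebibliography}
\end{document}
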